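\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newtheorem{observation}{Observation}
\newcommand{\among}{\textsc{Among}}
\newcommand{\cac}{\textsc{CAC}}
\newcommand{\gcc}{\textsc{GCC}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\lo}{\mathit{min}}
\newcommand{\hi}{\mathit{max}}

\title{Short Proofs for Conjunctions of Among Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Dalmau showed that a conjunction of among constraints can be filtered completely with one maximum flow computation when its hypergraph is a network hypergraph. He also determined when this condition holds for conjunctions that contain a global cardinality constraint on all the variables, and for those in which every scope is full. We give short proofs of these results. The new ingredient is a lemma about four cells of the variable--value grid, which replaces both the structural analysis in the original proof and the odd cycles in a related theorem of Budish, Che, Kojima and Milgrom. The characterizations are proved for at least two variables, at least two values, and nonempty scopes and ranges; the printed statements fail for a single variable. The algorithm is derived directly from circulations, with the original time bound and, as in the original, with the network given in the input.
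\end{abstract}

\section{Introduction}

An among constraint \cite{BC94} bounds the number of variables of a given set that take their value in another given set. Many global constraints, including the global cardinality constraint (\gcc), are conjunctions of among constraints. Satisfiability of such conjunctions is NP-complete in general \cite{Regin05}, so one looks for classes in which all useless values can still be removed efficiently.

Dalmau \cite{Dalmau17} found such a class, the conjunctions whose hypergraph is a network hypergraph. His result has an algorithmic part and a structural part. The first is a flow-based filtering algorithm for the class \cite[Lemma 3 and Corollary 1]{Dalmau17}. The second says exactly which among constraints can be added to a \gcc{} without leaving the class \cite[Theorem 2]{Dalmau17}, with a companion statement for constraints of full scope \cite[Theorem 1]{Dalmau17}. We prove both parts here. The hardness results of that paper are independent of these and are not discussed.

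The long proof in \cite{Dalmau17} is the one showing that the structural conditions are necessary. It locates a central node in the tree representing the hypergraph, by the Helly property followed by a four-stage argument on a directed path. It then cuts the tree into subtrees of four kinds and analyses them.

The shortest earlier route that we know comes from economics. Budish, Che, Kojima and Milgrom \cite{BCKM13} consider families of subsets of a grid that contain all rows and columns. They show that if integral bounds on these sets always define an integral polytope, then the family is a union of two laminar families. Their proof runs through the possible shapes of an offending set or pair of sets, constructs an odd cycle for each shape, and shows that odd cycles destroy integrality. Combined with the total unimodularity of network matrices, this gives the necessity of Dalmau's conditions. Their theorem is more general than what is needed here, and we do not reprove it.

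Our proof uses no central node, no odd cycles of different shapes, and no total unimodularity. We show that, in a network hypergraph containing the rows and columns of a grid, no three pairwise incomparable hyperedges share a cell (Lemma~\ref{le:key}). The argument deletes one edge of the tree and looks at a $2\times2$ subgrid. Every violation of Dalmau's conditions displays three such hyperedges, so necessity follows at once. We assume at least two variables and nonempty scopes and ranges. These assumptions are not printed in \cite{Dalmau17}, but the \gcc{} characterization is false without them (Remark~\ref{re:degenerate}). On the other hand, we need only two values instead of three.

The remaining ingredients are known, and we include their proofs. The tree representation of two laminar families is classical \cite{Edmonds70,EG77}, and a corresponding network is used for constraint propagation in \cite{ROP07}. For the algorithm we use the textbook description of a network matrix by fundamental cycles \cite[Chapter 19]{Schrijver86} and R\'egin's residual graph test \cite{Regin94,Regin96}. This removes the slack variables, the incidence matrices and the rank argument of \cite{Dalmau17}, whose derivation extends that of Maher et al.\ \cite{Maher08}. The network we obtain is not new: it is a variant already mentioned in \cite{Dalmau17}. The only outside results we rely on are the running times of the algorithms for maximum flow and for strongly connected components.

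\section{Preliminaries}

A \emph{conjunction of among constraints} (\cac) $I=(V,D,L,\mathcal C)$ consists of a finite set $V$ of variables, a finite domain $D$, a list $L(v)\subseteq D$ for each variable, and a finite set $\mathcal C$ of constraints $\among(S,R,\lo,\hi)$. Here $S\subseteq V$ is the \emph{scope}, $R\subseteq D$ is the \emph{range}, and $0\le\lo\le\hi\le|S|$ are integers. A \emph{solution} picks a value $s(v)\in L(v)$ for each $v$ so that, for each constraint, the number of $v\in S$ with $s(v)\in R$ lies between $\lo$ and $\hi$. A value $d$ is \emph{supported} for $v$ if some solution has $s(v)=d$. \emph{Domain filtering} is the task of finding the unsupported values of all variables.

A constraint with empty scope or range is either always true or always false. Throughout, scopes and ranges are nonempty.

An instance with $D=\{0,1\}$ is \emph{boolean}. Its \emph{hypergraph} has the variables as elements and the scopes as hyperedges.

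For any instance $I$, we call the elements of $V\times D$ \emph{cells} and write
\[
\row(v)=\{v\}\times D,\qquad \col(d)=V\times\{d\}.
\]
The \emph{canonical booleanization} of $I$ has one boolean variable for each cell $(v,d)$, expressing that $v$ takes value $d$. Its list is $\{0,1\}$ if $d\in L(v)$ and $\{0\}$ otherwise. Each constraint $\among(S,R,\lo,\hi)$ becomes $\among(S\times R,\{1\},\lo,\hi)$, and $\among(\row(v),\{1\},1,1)$ is added for each $v\in V$. The solutions of the two instances correspond bijectively. We write $H(I)$ for the hypergraph of the booleanization. Its hyperedges are the rows and the rectangles $S\times R$ of the constraints.

Two sets are \emph{incomparable} if neither contains the other, and they \emph{cross} if they also intersect. A family is \emph{laminar} if no two of its members cross.

\section{Network hypergraphs}

Let $T$ be a tree whose edges have been oriented. It \emph{defines} a hypergraph $H$ if there are an edge $e_h$ of $T$ for each hyperedge $h$, and a directed path $p_x$ of $T$ (possibly a single node) for each element $x$, such that
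\[
x\in h\quad\Longleftrightarrow\quad e_h\text{ lies on }p_x .
\]
In this case $H$ is a \emph{network hypergraph}. Distinct hyperedges have distinct edges, since $e_h$ determines $h$.

Write $a\prec b$ if some directed path of $T$ traverses $e_a$ and later $e_b$. Deleting $e_b$ splits $T$ into two components, the \emph{tail side} and the \emph{head side} of $e_b$. If $a\prec b\prec c$, then $e_a$ is on the tail side and $e_c$ is on the head side, so every path containing both of them contains $e_b$. This proves the second part of the following observation. The first part is read off the path $p_x$.

\begin{observation}\label{ob:order}
\begin{enumerate}
\item[(i)] Distinct hyperedges containing a common element $x$ can be listed as $h_1\prec h_2\prec\dots\prec h_k$.
\item[(ii)] If $a\prec b\prec c$, then $a\cap c\subseteq b$.
\end{enumerate}
\end{observation}

The next lemma is the heart of the paper.

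\begin{lemma}\label{le:key}
Let $H$ be a network hypergraph on $V\times D$ in which every row and every column is a hyperedge. Then no cell belongs to three pairwise incomparable hyperedges.
\end{lemma}

\begin{proof}
Suppose that $a\prec b\prec c$ are pairwise incomparable, and choose cells $(v,d)\in a\setminus b$ and $(v',d')\in c\setminus b$. The path of $(v,d)$ contains $e_a$ and avoids $e_b$, so it stays on the tail side of $e_b$. Similarly, the path of $(v',d')$ stays on the head side. Thus the edges of $\row(v)$ and $\col(d)$ are on the tail side, and those of $\row(v')$ and $\col(d')$ are on the head side. In particular $v\ne v'$ and $d\ne d'$.

The path of $(v,d')$ contains the edges of $\row(v)$ and $\col(d')$, so it passes through $e_b$. Hence $(v,d')\in b$ and $\row(v)\prec b$. In the same way, $(v',d)\in b$ and $\col(d)\prec b$.

The distinct hyperedges $\row(v)$ and $\col(d)$ share a cell, so one precedes the other. By symmetry, assume that $\row(v)\prec\col(d)\prec b$. Observation~\ref{ob:order}(ii) gives
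\[
(v,d')\in\row(v)\cap b\subseteq\col(d),
\]
which contradicts $d\neq d'$.\qed
\end{proof}

To show that a hypergraph is a network hypergraph we use the classical construction.

\begin{lemma}\label{le:laminar}
If the hyperedges of $H$ are nonempty and form the union of two laminar families $\mathcal A$ and $\mathcal B$, then $H$ is a network hypergraph.
\end{lemma}

\begin{proof}
We may take the two families disjoint. The nodes of $T$ are the hyperedges and a new node $r$. Let $h^+$ be the smallest member of the family of $h$ that properly contains $h$, or $r$ if there is none. Put $e_h=(h,h^+)$ for $h\in\mathcal A$ and $e_h=(h^+,h)$ for $h\in\mathcal B$. This is a tree, because iterating $h\mapsto h^+$ leads to $r$. The members of $\mathcal A$ containing an element $x$ form a chain, and their edges form a directed path into $r$. The edges of the members of $\mathcal B$ containing $x$ form a directed path out of $r$. Let $p_x$ be the concatenation of these two paths.\qed
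\end{proof}

\section{Filtering with circulations}

Let $I$ be a boolean \cac{} with $n$ variables and $m$ constraints whose hypergraph is defined by a tree $T$. We may assume that all ranges are $\{1\}$. Indeed, a constraint with range $\{0\}$ can be rewritten with range $\{1\}$ and bounds $|S|-\hi$, $|S|-\lo$, and one with range $\{0,1\}$ is always true or always false. After contracting the edges of $T$ that belong to no hyperedge, $T$ has at most $m+1$ nodes.

Build a digraph $G$ from $T$ by adding, for each variable $v$, a \emph{return arc} $a_v$ from the last node of $p_v$ to its first node. Each arc gets an interval of allowed integers. For $a_v$ it is $L(v)$. For $e_h$ it is the intersection of the intervals $[\lo,\hi]$ of the constraints with scope $h$. If some interval is empty, there is no solution and we stop. A \emph{circulation} assigns an integer to each arc so that inflow equals outflow at every node. It is \emph{feasible} if each arc receives an allowed value.

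\begin{lemma}\label{le:circ}
Reading the values on the return arcs is a bijection from the feasible circulations of $G$ to the solutions of $I$.
\end{lemma}

\begin{proof}
Given $s:V\to\mathbb Z$, send $s(v)$ units around the directed cycle formed by $p_v$ and $a_v$, for every $v$. The resulting circulation has value $s(v)$ on $a_v$ and value $\sum_{v\in h}s(v)$ on $e_h$, so it is feasible exactly when $s$ is a solution. No other circulation has the same values on the return arcs. Otherwise the difference would be a nonzero circulation supported on a forest, and conservation would fail at a leaf.\qed
\end{proof}

Fix a feasible circulation $\varphi$. For each arc $(x,y)$ of $G$, the \emph{residual graph} has an arc $(x,y)$ if the value of $\varphi$ on it is below the upper bound, and an arc $(y,x)$ if it is above the lower bound. The value $\varphi(a_v)$ is supported for $v$, and R\'egin's test decides the other one.

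\begin{lemma}\label{le:scc}
If $L(v)=\{0,1\}$, then $1-\varphi(a_v)$ is supported for $v$ if and only if the ends of $a_v$ lie in the same strongly connected component of the residual graph.
\end{lemma}

\begin{proof}
The arc $a_v$ gives exactly one residual arc $\alpha$. If its ends are in the same component, then $\alpha$ lies on a directed cycle. Pushing one unit around this cycle preserves feasibility and changes the value of $a_v$.

Conversely, let $\psi$ be feasible with $\psi(a_v)\ne\varphi(a_v)$. Reversing the arcs on which $\psi-\varphi$ is negative turns it into a nonnegative circulation of the residual graph that is positive on $\alpha$. Let $X$ be the set of nodes reachable from the head of $\alpha$. No residual arc leaves $X$, so no flow enters $X$. Hence the tail of $\alpha$ is in $X$.\qed
\end{proof}

It remains to find $\varphi$. Let $\ell$ and $u$ be the lower and upper bounds. Let $\beta(x)$ be the sum of $\ell$ over the arcs entering $x$ minus its sum over the arcs leaving $x$. Give each arc capacity $u-\ell$. Add an arc of capacity $\beta(x)$ from a new source to $x$ when $\beta(x)>0$, and one of capacity $-\beta(x)$ from $x$ to a new sink when $\beta(x)<0$. Then $\varphi$ is a feasible circulation exactly when $\varphi-\ell$ extends to an integral flow saturating the new arcs. So one maximum flow computation finds $\varphi$ or shows that no value is supported.

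After we drop loops and merge parallel arcs, in linear time, this network has $O(m)$ nodes, $O(n+m)$ arcs and capacities $O(mn)$. Write $\lg t=\log(2+t)$, so that logarithmic factors stay positive. Goldberg and Rao \cite{GR98} compute an integral maximum flow on $N$ nodes and $M$ arcs with integer capacities at most $U$ in time $O(\min(N^{2/3},M^{1/2})\,M\lg(N^2/M)\lg U)$. This bound is nondecreasing in $N$, $M$ and $U$. Strongly connected components take linear time \cite{Tarjan72}. With
\[
f(n,m)=\min\bigl(m^{2/3},(n+m)^{1/2}\bigr)\,(n+m)\,\lg\frac{m^2}{n+m}\,\lg(mn),
\]
we have proved Dalmau's bound. As in \cite{Dalmau17}, the network is part of the input: we are given the contracted tree, the edge of each constraint and the ends of each path.

\begin{theorem}\label{th:alg}
For boolean \cac{}s with $n$ variables and $m$ constraints whose hypergraph is a network hypergraph, and whose network is given, domain filtering takes time $O(f(n,m))$.
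\end{theorem}

\begin{corollary}
For \cac{}s $I=(V,D,L,\mathcal C)$ such that $H(I)$ is a network hypergraph, and whose network is given, domain filtering takes time $O(f(n,m))$, where $n=\sum_{v\in V}|L(v)|$ and $m=|\mathcal C|+|V|$.
\end{corollary}

\begin{proof}
We may assume that no list is empty. Apply the algorithm to the canonical booleanization, which has at most $m$ constraints. The return arcs of the cells $(v,d)$ with $d\notin L(v)$ carry no flow and are omitted. This leaves $n$ return arcs, and all bounds are at most $|V|\le n$, so the estimates above apply.\qed
\end{proof}

\section{Two characterizations}

\subsection{Constraints with full scope}

This case needs only Observation~\ref{ob:order}. The obstruction in the proof is an odd cycle of length three in the sense of \cite{BCKM13}.

\begin{theorem}\label{th:full}
Let $I=(V,D,L,\mathcal C)$ be a \cac{} with $|V|\ge2$ in which every scope is $V$. Then $H(I)$ is a network hypergraph if and only if the ranges form a laminar family.
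\end{theorem}

\begin{proof}
If the ranges are laminar, apply Lemma~\ref{le:laminar} to the rows and to the sets $V\times R$.

Conversely, let $H(I)$ be a network hypergraph and suppose that two ranges $R_1,R_2$ cross. For any $v\in V$, the three hyperedges $V\times R_1$, $V\times R_2$ and $\row(v)$ are distinct and share a cell. By Observation~\ref{ob:order}, one of them contains the intersection of the other two. But $V\times(R_1\cap R_2)\not\subseteq\row(v)$ because $|V|\ge 2$, and $\{v\}\times R_i\not\subseteq V\times R_j$ for $i\ne j$.\qed
\end{proof}

\subsection{Extensions of a \gcc{} constraint}

An instance \emph{contains a \gcc{} with scope $V$} if, for each $d\in D$, it has a constraint with scope $V$ and range $\{d\}$. In that case all rows and all columns are hyperedges of $H(I)$.

\begin{theorem}\label{th:gcc}
Let $I=(V,D,L,\mathcal C)$ be a \cac{} with $|V|,|D|\ge2$ and nonempty scopes and ranges that contains a \gcc{} with scope $V$. The following are equivalent.
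\begin{enumerate}
\item $H(I)$ is a network hypergraph.
\item Each constraint has as scope a singleton or $V$, or has as range a singleton or $D$. Moreover:
\begin{enumerate}
\item[(a)] if two constraints have the same scope, and it is a singleton or $V$, then their ranges do not cross;
\item[(b)] if two constraints have the same range, and it is a singleton or $D$, then their scopes do not cross.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$. Let $S\times R$ be the rectangle of a constraint and let $(v,d)$ be one of its cells. Since $\row(v)$ and $\col(d)$ are incomparable, Lemma~\ref{le:key} shows that $S\times R$ contains one of them or is contained in one of them. That is, $R=D$, $S=V$, $S=\{v\}$ or $R=\{d\}$.

For (a), suppose that $S\times R_1$ and $S\times R_2$ are hyperedges and that $R_1,R_2$ cross. Then $2\le|R_i|<|D|$ for $i=1,2$. Let $(v,d)$ be a common cell of these two incomparable rectangles. If $S=V$, both are incomparable with $\row(v)$. If $S=\{v\}$, both are incomparable with $\col(d)$. Either way Lemma~\ref{le:key} is contradicted. Exchanging the roles of $V$ and $D$ gives (b).

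$(2)\Rightarrow(1)$. Let $\mathcal A$ consist of the hyperedges of the form $\{v\}\times R$ or $S\times D$. Let $\mathcal B$ consist of those of the form $S\times\{d\}$ or $V\times R$. By (2), every hyperedge is in one of these families. A set $\{v\}\times R$ never crosses a set $S\times D$, so in particular a row crosses no member of $\mathcal A$. Among the other members of $\mathcal A$, two of the first form do not cross by (a), and two of the second form do not cross by (b). So $\mathcal A$ is laminar, and symmetrically so is $\mathcal B$. Now apply Lemma~\ref{le:laminar}.\qed
\end{proof}

\begin{remark}\label{re:degenerate}
In \cite{Dalmau17} the two characterizations are stated for $|D|\ge3$, with no condition on $V$. The condition $|V|\ge2$ cannot be dropped. Take $V=\{v\}$, $D=\{1,2,3\}$, a \gcc{}, and two more constraints with scope $V$ and ranges $\{1,2\}$ and $\{2,3\}$. These ranges cross. Yet the hyperedges other than $\{v\}\times\{2,3\}$ form a laminar family, so $H(I)$ is a network hypergraph by Lemma~\ref{le:laminar}. Empty scopes and ranges must also be excluded from Theorem~\ref{th:gcc}. An empty hyperedge never affects the network property, whereas a constraint with $S=\emptyset$ and $1<|R|<|D|$, or with $R=\emptyset$ and $1<|S|<|V|$, violates (2). Our proofs that the conditions are sufficient use no assumption on $|V|$ or $|D|$.
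\end{remark}

\end{document}
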